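\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{float}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Rr}{R^{\mathrm{rank}}}
\newcommand{\Rp}{R^{\mathrm{pair}}}
\newcommand{\Oh}{\mathrm{O}}
\begin{document}

\title{Regret Analysis of Adversarial Competing Bandits: A Lossless Reduction to Sleeping Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Regret Analysis of Adversarial Competing Bandits}
\institute{}
\maketitle

\begin{abstract}
In Competing Bandits, a platform learns a stable matching from the rewards of matched pairs. The existing theory relies on stochastic rewards, and Uba and Yamaguchi left the adversarial case open. We treat the setting in which an adaptive adversary controls the rewards and the availability, capacities, and preferences of the arms. The regret of a player is measured against the arms that would accept her. Our main result is a polynomial-time reduction: any $N$ single-player sleeping bandit algorithms can be run together in one market, and each keeps its regret bound \emph{exactly}. Hence the minimax regret of a player in a market equals that of a player acting alone. With $K$ arms, it is $\Oh(K\sqrt{T_i\log K})$ against the best ranking for a player present in $T_i$ rounds, whatever the number of competitors. We also give polynomial-time algorithms that keep the gain of every potential blocking pair at $\Oh(\sqrt{KT\log T})$ and, if the rewards are stochastic with gap $\Delta$, attain the stable regret $\Oh(NK\log T/\Delta^2)$, which is optimal for $K\ge 2N$.
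\end{abstract}

\section{Introduction}
Multi-armed bandits are studied under two standard models. In the \textit{stochastic} model each arm has a fixed reward distribution, and index policies such as UCB achieve logarithmic regret~\cite{ucb}. In the \textit{adversarial} model the rewards are arbitrary, and randomized policies such as EXP3 and EXP4 achieve regret of order $\sqrt{T}$~\cite{exp3}.

Stable matching~\cite{gs} is the basic solution concept for two-sided markets. Given a matching, call the set of arms that would accept a player her \emph{budget set}. The matching is stable exactly when every player holds her favorite arm in her budget set.

\textit{Competing Bandits}~\cite{lmj} combine the two subjects: the players learn their preferences from rewards while a platform matches them repeatedly. Uba and Yamaguchi~\cite{uy} let the market change arbitrarily between rounds, as in \textit{Sleeping Bandits}~\cite{kns}. For players with comparable numbers of rounds, they bounded the player-pessimal and player-optimal stable regrets by $\Oh(NK\log T/\Delta^2)$ and $\Oh(NK^2\log T/\Delta^2)$, and proved a lower bound of $\mathrm{\Omega}(N(K-N+1)\log T/\Delta^2)$. Their rewards are stochastic, and they proposed the adversarial case as a direction for future work.

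That case has a difficulty of its own. An adversarial learner must randomize over the arms open to her, with probabilities that she controls. In a market, the arms open to her depend on the choices of all players, \emph{including her own}. By applying to an arm she can start a chain of rejections that takes this very arm away from her (Example~\ref{ex:chain}). Thus the usual recipe, in which each player submits a ranking to the Gale--Shapley (GS) algorithm, does not give a learner the samples she asks for.

We show that a platform can remove this difficulty at no cost in regret. However the players wish to randomize over their budget sets, there is a lottery over matchings that gives every player every arm with exactly the probability she requests. Through this lottery, each player experiences the market as an ordinary sleeping bandit problem.

\subsection{Main Contributions}
\begin{itemize}
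\item \textbf{Formulation of Adversarial Competing Bandits:}
We apply the two standard regrets of sleeping bandits with budget sets as the awake sets. This gives the \emph{ranking regret} $\Rr_i$ and the \emph{pair regret} $\Rp_i$. For stochastic rewards, the former controls the number of unstable rounds and the player-pessimal stable regret (Lemma~\ref{lem:convert}).

\item \textbf{Regret Lower Bounds:}
The more literal benchmark, the stable matching for the cumulative rewards, is unattainable: no platform can guarantee more than a $1/N$ fraction of it (Theorem~\ref{thm:hindsight}). Also, a guarantee $\Rr_i=\Oh(T^\alpha)$ with $\alpha<1$ forces stable regret $\mathrm{\Omega}(NK^2\log T/\Delta^2)$ on some stochastic instance (Theorem~\ref{thm:price}).

\item \textbf{A Lossless Reduction (Main Result):}
Arbitrary sleeping bandit algorithms, one per player, can be combined with polynomial overhead so that each keeps its own regret bound (Theorems~\ref{thm:lottery} and~\ref{thm:reduction}). Consequently, the minimax ranking regret of each player \emph{equals} the single-player one (Corollary~\ref{cor:minimax}). It does not depend on $N$ or on how long the other players stay. The reduction extends to two-sided learning and to matching with contracts (Appendix~\ref{ap:general}).

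\item \textbf{Regret Upper Bounds in Both Worlds:}
One polynomial-time algorithm has $\Rp_i=\Oh(\sqrt{KT_i\log T_i})$ on every instance and player-pessimal stable regret $\Oh(NK\log T/\Delta^2)$ on every stochastic instance (Theorem~\ref{thm:both}). For a known and sufficiently large horizon, a variant combines $\Rp_i=\Oh(\sqrt{KT\log T})$ with the same bound on the player-optimal stable regret (Theorem~\ref{thm:optimal}).
\end{itemize}

\section{Related Work}
\subsection{Single Player Multi-Armed Bandit}
Kleinberg et al.~\cite{kns} studied regret against the best ranking and placed its adversarial minimax value between $\mathrm{\Omega}(K\sqrt T)$ and $\Oh(K\sqrt{T\log K})$. An efficient algorithm for this regret would agnostically learn disjunctions~\cite{ks}. The other standard notion, per-action regret~\cite{bm}, admits efficient near-optimal algorithms~\cite{nm}. In these works the awake set is fixed before the learner randomizes.

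Our algorithms for both worlds use two known devices. Testing the stochastic hypothesis and switching when it fails is due to~\cite{bs,ac}. Combining a log-barrier with a self-bounding argument is due to~\cite{wl}; see also~\cite{zs}.

\subsection{Multi-Player Bandits and Games}
Adversarial multi-player bandits~\cite{blps,gan} concern the total reward of players who must avoid collisions. Their arms have no preferences, so stability plays no role.

Our duality argument follows the existence proof for correlated equilibria in~\cite{hs}, and its algorithmic form is the ``ellipsoid against hope'' of~\cite{pr,jl}. The closest idea we know is that of fixed points in expectation~\cite{zafs}, which replace the exact fixed points used for swap regret~\cite{bm}. In a market, the players' requests are in general jointly infeasible, so they do not define a map from matchings to matchings. Our contribution here is that GS nevertheless supplies the separation oracle, and that equality of marginals suffices to simulate a bandit learner exactly.

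\subsection{Competing Bandits}
After~\cite{lmj}, work on stochastic rewards has addressed decentralization~\cite{lrmj}, Thompson sampling~\cite{kyl}, and player-optimal regret~\cite{kl,kwl}. Extensions allow a limited number of preference changes~\cite{mmks}, adversarial interference with a fixed underlying market~\cite{kg}, or adversarial contexts in a fixed linear model~\cite{lmpm}. We know of no earlier stability guarantee for arbitrary reward sequences.

Budget sets are standard in the cutoff description of stability~\cite{al}, and they appear as ``plausible sets'' in~\cite{lrmj}. Jagadeesan et al.~\cite{jwwjs} measure instability by the subsidy needed to stabilize a matching. For stochastic rewards, $\sum_i\Rr_i$ is an upper bound on the expected total subsidy.

\section{Proposed Model and Methods}
\subsection{Basic Notation and Definitions}
We follow the notation of~\cite{uy}. There are players $p_1,\dots,p_N$, arms $a_1,\dots,a_K$ with $K\ge2$, and $T$ rounds. We write $[n]=\{1,\dots,n\}$, and $e_j$ denotes a unit vector.

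In round $t$, the environment reveals a \emph{market}. It consists of the available players $\mathcal P_t$, the available arms $\mathcal A_t$, and a strict ranking $\succ_{j,t}$ of $\mathcal P_t$ and a capacity $c_j(t)\ge1$ for each $a_j\in\mathcal A_t$. The environment may also reveal a context $x_{i,t}$ for each player. At the same time it fixes hidden rewards $r_{i,j}(t)\in[0,1]$. The platform then chooses a matching $m_t$ that respects the capacities, and observes $r_{i,m_t(i)}(t)$ for each $p_i\in\mathcal P_t$. Here $m_t(i)=0$ means that $p_i$ is unmatched, and $r_{i,0}(t)=0$.

An \emph{instance} is a strategy of the environment. It may be randomized and may depend on all earlier rounds. Only the sets $\mathcal P_t$ are fixed in advance, so that $H_i=\{t\mid p_i\in\mathcal P_t\}$ and $T_i=|H_i|\ge2$ are deterministic. The platform need not know them.

An instance is \emph{stochastic} if the matrices $r(t)$ are identically distributed and each is independent of the past and of what is revealed in round $t$. We then denote the means by $\mu_{i,j}>0$ and put $\mu_{i,0}=0$. As in~\cite{uy}, we assume an unknown gap $\Delta\in(0,1]$ with $|\mu_{i,j}-\mu_{i,k}|\ge\Delta$ whenever $p_i$ and distinct arms $a_j,a_k$ are available together.

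\begin{definition}[Budget Set]
For a matching $m$ in round $t$, the \emph{budget set} $B_{i,t}(m)$ consists of the indices $j$ of available arms such that $m(i)=j$, or $a_j$ has a vacancy, or $a_j$ prefers $p_i$ to one of its partners. If there is no such arm, we put $B_{i,t}(m)=\{0\}$. We call $m$ \emph{admissible} if $m(i)\in B_{i,t}(m)$ for all $p_i\in\mathcal P_t$, and denote the set of admissible matchings by $\mathcal M_t$.
\end{definition}

Suppose that each player ranks all available arms above being unmatched. Then $m$ is stable if and only if each $m(i)$ is the top element of $B_{i,t}(m)$. In particular, every output of GS is admissible.

\subsection{Definitions of Regret}
A \emph{selector} $\pi$ maps a context $x$ and a set $B$ to an element $\pi(x,B)\in B$. Each of the $K!$ rankings of the arms defines a selector, which picks the top element of $B$.

\begin{definition}[Ranking and Pair Regrets]
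With $B_{i,t}=B_{i,t}(m_t)$, let
\begin{align*}
R_i(\pi)&=\E\sum_{t\in H_i}\big(r_{i,\pi(x_{i,t},B_{i,t})}(t)-r_{i,m_t(i)}(t)\big),\qquad
\Rr_i=\max_{\text{rankings }\pi}R_i(\pi),\\
\Rp_i&=\max_{j\in[K]}\E\sum_{t\in H_i}\ind{j\in B_{i,t}}\big(r_{i,j}(t)-r_{i,m_t(i)}(t)\big).
\end{align*}
\end{definition}

The $j$-th term of $\Rp_i$ is what $p_i$ would gain by blocking with $a_j$ whenever $a_j$ is willing. Like the notion of a blocking pair, both regrets refer to the matchings actually played. For $N=1$ they are the ranking regret and the per-action regret of sleeping bandits.

On a stochastic instance, let $\overline m_t$ and $\underline m_t$ be the player-optimal and player-pessimal stable matchings of round $t$ for the means. The \emph{stable regrets} of~\cite{lmj,uy} are
\[
\overline R_i=\E\sum_{t\in H_i}\big(\mu_{i,\overline m_t(i)}-\mu_{i,m_t(i)}\big),\qquad
\underline R_i=\E\sum_{t\in H_i}\big(\mu_{i,\underline m_t(i)}-\mu_{i,m_t(i)}\big).
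\]

\begin{lemma}\label{lem:convert}
On a stochastic instance,
\[\Rr_i=\E\sum_{t\in H_i}\Big(\max_{j\in B_{i,t}}\mu_{i,j}-\mu_{i,m_t(i)}\Big).\]
If all $m_t$ are admissible, then $\underline R_i\le\E\,|\{t\mid m_t\text{ is unstable}\}|\le\sum_{k=1}^N\Rr_k/\Delta$.
\end{lemma}
\begin{proof}
The matrix $r(t)$ is independent of the market and of $m_t$, and the ranking by means is the best selector in every round. This gives the identity. In an admissible unstable matching, some player holds an arm and has a better one in her budget set, so her summand is at least $\Delta$. Finally, a stable round contributes at most $0$ to $\underline R_i$, and any round contributes at most $1$. \qed
\end{proof}

\subsection{Proposed Methods}
We first show why randomized rankings cannot simply be passed to GS. The market is of the kind used in~\cite{lmj} to separate the two stable regrets.

\begin{example}\label{ex:chain}
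Take three players and three arms of unit capacity. Player $p_1$ ranks $a_1\succ a_2\succ a_3$, and $p_2$ ranks $a_2\succ a_1\succ a_3$. Arm $a_1$ ranks $p_2\succ p_3\succ p_1$, and $a_2$ ranks $p_1\succ p_2\succ p_3$. If $p_3$ places $a_3$ above $a_1$, player-proposing GS gives her $a_3$ and her budget set is $\{1,3\}$. Otherwise she displaces $p_1$, who displaces $p_2$, who displaces her. She again gets $a_3$, now with budget set $\{3\}$. If she tosses a coin between the two orders, then $a_1$ is in her budget set half of the time, yet she never observes its reward.
\end{example}

\subsubsection{Balanced Lotteries}
A \emph{request rule} of $p_i$ assigns to each $m\in\mathcal M_t$ a probability vector $q_i(m)=(q_{i,j}(m))_{j=0}^K$ supported on $B_{i,t}(m)$. A distribution $\nu$ on $\mathcal M_t$ is a \emph{balanced lottery} for these rules if
\begin{equation}\label{eq:balance}
\phi_{i,j}:=\Pr_{m\sim\nu}[m(i)=j]=\E_{m\sim\nu}\,q_{i,j}(m)\qquad\text{for all }p_i\in\mathcal P_t\text{ and all }j.
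\end{equation}
Theorem~\ref{thm:lottery} shows that one always exists and can be found in polynomial time.

\subsubsection{Awake Centralized Lottery Algorithm}
In the single-player sleeping problem, an adaptive environment chooses in each round a context, an awake set $S$, and hidden rewards. The set $S$ is a nonempty subset of $[K]$, or $\{0\}$. A \emph{learner} maps her history, the context, and $S$ to a distribution on $S$, from which her action is drawn. Every randomized algorithm can be written in this form by conditioning on what it has seen and done. Her regret against a selector is defined like $R_i(\pi)$, with $S$ in place of the budget set.

Algorithm~\ref{alg:lottery} runs one learner per player. It reports to each learner her true action and reward, together with the budget set of a \emph{decoy} matching.

\begin{algorithm}[H]
\caption{AC-Lottery Algorithm (round $t$)}\label{alg:lottery}
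\textbf{Input:} The market, the contexts, and a learner $\mathcal L_i$ for each player.
\begin{enumerate}
\item Let $q_i(m)$ be the distribution that $\mathcal L_i$ would use on context $x_{i,t}$ and awake set $B_{i,t}(m)$. Compute a balanced lottery $\nu$ for these rules.
\item Draw $m_t\sim\nu$ and play it.
\item For each $p_i\in\mathcal P_t$ independently, put $j=m_t(i)$ and draw a decoy $m'\in\mathcal M_t$ with probability $\nu(m')q_{i,j}(m')/\phi_{i,j}$. Append to the history of $\mathcal L_i$ a round with context $x_{i,t}$, awake set $B_{i,t}(m')$, action $j$, and reward $r_{i,j}(t)$.
\end{enumerate}
\end{algorithm}

\subsubsection{Log-Barrier Weights}
The next two algorithms share a subroutine with a parameter $M\ge4$. Put
\[
L=\log M,\quad D=KL,\quad \gamma=\frac1{2KM},\quad
\Lambda=\Big\{\lambda\in[\gamma,1]^K\ \Big|\ \sum_j\lambda_j\le\tfrac12\Big\}.
\]
After receiving vectors $\hat g_1,\dots,\hat g_{s-1}\in\mathbb R^K$, the subroutine outputs
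\begin{equation}\label{eq:weights}
\lambda_s=\mathop{\mathrm{argmax}}_{\lambda\in\Lambda}\Big(\eta_s\sum_{s'<s}\ip{\lambda}{\hat g_{s'}}+\sum_j\log\lambda_j\Big),\qquad
\eta_s=\sqrt{\frac{D}{4D+\sum_{s'<s}z_{s'}}},
\end{equation}
where $z_s=\sum_j(\lambda_{s,j}\hat g_{s,j})^2$.

\subsubsection{Awake Centralized Hedged UCB Algorithm}
Each player divides her own rounds into epochs of lengths $M=4,16,256,\dots$, each the square of the previous one, and forgets all data when an epoch starts. We omit the index $i$ from her variables. Let $\tau_j$ and $\hat\mu_j$ be the count and the empirical mean of $a_j$ in the current epoch, and let
\[
\mathrm{UCB}_j=\hat\mu_j+\sqrt{2L/\tau_j},\qquad \beta_j=\min\big\{1,2\sqrt{2L/\tau_j}\big\},\qquad\beta_0=0.
\]
If $\tau_j=0$, then $\mathrm{UCB}_j=+\infty$ and $\beta_j=1$. Let $u(B)$ be an element of $B$ with the largest UCB, where $u(\{0\})=0$. The player also keeps weights $\lambda$ given by~\eqref{eq:weights}, and a switch $\kappa$ that starts each epoch at $1/2$.

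\begin{algorithm}[H]
\caption{AC-HUCB Algorithm (round $t$)}\label{alg:hucb}
\textbf{Input:} The market. Below, $B$ stands for $B_{i,t}(m)$.
\begin{enumerate}
\item Compute a balanced lottery $\nu$ for the rules
\[
q_i(m)=e_{m(i)}+\kappa\,(e_{u(B)}-e_{m(i)})+\sum_{j\in B\setminus\{0\}}\lambda_j(e_j-e_{m(i)}).
\]
Draw $m_t\sim\nu$ and play it. Then perform Steps 2--4 for each $p_i\in\mathcal P_t$.
\item Put $\phi=\E_\nu e_{m(i)}$, $y=\E_\nu e_{u(B)}$, and $v_j=\E_\nu[\ind{j\in B}(e_j-e_{m(i)})]$ for $j\in[K]$.
\item With $k=m_t(i)$, put $\hat r=(r_{i,k}(t)/\phi_k)e_k$, $\hat h=\ip{y-\phi}{\hat r}$, and $\hat g_j=\ip{v_j}{\hat r}$. Pass $\hat g$ to~\eqref{eq:weights}.
\item Let this be round $s$ of her epoch. If $\sum_{s'\le s}(\hat h_{s'}+\ip{y_{s'}}{\beta_{s'}})<-\sqrt{6sL}$, set $\kappa=0$ for the rest of the epoch. Update $\tau_k$ and $\hat\mu_k$.
\end{enumerate}
\end{algorithm}

\subsubsection{Awake Centralized Audited Gale--Shapley Algorithm}
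The last algorithm aims at the player-optimal matching. As in~\cite{kl,uy}, it runs GS once the confidence intervals are disjoint. In addition, it audits the result at random. It knows $T\ge4$ and uses $M=T$. Each player keeps weights $\lambda_i$ given by~\eqref{eq:weights} and intervals $\hat\mu_{i,j}\pm\sqrt{2L/\tau_{i,j}}$. The intervals use exploration rounds only, and equal $\mathbb R$ when $\tau_{i,j}=0$.

\begin{algorithm}[H]
\caption{AC-AGS Algorithm (round $t$)}\label{alg:ags}
\textbf{Input:} The market and the horizon $T$.
\begin{enumerate}
\item If the exploration and audit rounds so far number more than $\sqrt{DT}$, run a fresh copy of Algorithm~\ref{alg:hucb} in all remaining rounds.
\item Otherwise, if the intervals of two available arms intersect for some $p_i\in\mathcal P_t$, match only $p_i$, to the one with the smaller count (\emph{exploration round}).
\item Otherwise, rank the arms by their intervals and compute the player-proposing GS matching $\hat m$. Put
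\[C_i=B_{i,t}(\hat m)\setminus\{\hat m(i)\},\quad \varepsilon=\sum_{p_i\in\mathcal P_t}\sum_{j\in C_i}\lambda_{i,j},\quad \omega=\frac1{\max\{1,2\varepsilon\}}.\]
Choose at most one pair $(i,j)$ with $j\in C_i$, each with probability $\omega\lambda_{i,j}$, and match only this pair (\emph{audit round}). With the remaining probability $1-\omega\varepsilon\ge1/2$, play $\hat m$. Each $p_i\in\mathcal P_t$ passes to~\eqref{eq:weights} the vector that vanishes outside $C_i$ and has, for $j\in C_i$,
\[
\hat g_{i,j}=\frac{\ind{(i,j)\text{ is audited}}\,r_{i,j}(t)}{\lambda_{i,j}}-\frac{\omega\,\ind{\text{no audit}}\,r_{i,\hat m(i)}(t)}{1-\omega\varepsilon}.
\]
\end{enumerate}
\end{algorithm}

\section{Regret Lower Bounds}
One might define adversarial stable regret through the stable matching for the cumulative rewards. The first theorem rules this out, even up to a constant factor.

\begin{theorem}\label{thm:hindsight}
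Let $N=K$ and let $T$ be a multiple of $3$. For every platform there are a fixed market and a fixed reward sequence with the following properties. The cumulative rewards determine a unique stable matching. Some player would earn $T/3$ in that matching, but her expected reward is at most $T/(3N)$.
\end{theorem}
\begin{proof}
All arms have unit capacity and rank $p_1\succ\dots\succ p_N$. In the first $T/3$ rounds, every player has reward $1$ for $a_1$ and $0$ for the other arms. Some $p_i$ receives $a_1$ at most $T/(3N)$ times in expectation. In the remaining rounds, all rewards of $p_i$ are $0$. Each other player has reward $1$ for her own distinct arm among $a_2,\dots,a_N$, and $0$ for the rest.

In terms of cumulative rewards, $a_1$ is the unique favorite of $p_i$, and each other player's unique favorite is her own arm. By induction along the common ranking, every stable matching gives each player her favorite, however the other ties are broken. \qed
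\end{proof}

The second theorem shows that robustness in the sense of the ranking regret is incompatible with stable regret $\Oh(NK\log T/\Delta^2)$. This is why Theorems~\ref{thm:both} and~\ref{thm:optimal} use the pair regret.

\begin{theorem}\label{thm:price}
Fix $N,K\ge2$, $\Delta\in(0,1/4]$, $\alpha\in[0,1)$, and $C>0$. Suppose that a platform has $\Rr_i\le CT^\alpha$ for all players on all instances. Then on some stochastic instance with gap $\Delta$, as $T\to\infty$,
\[
\overline R_N=\underline R_N\ge\frac{(N-1)\lfloor K^2/4\rfloor}{44\Delta^2}\big((1-\alpha)\log T-\Oh(1)\big).
\]
\end{theorem}
\begin{proof}
\textbf{Common Settings.} Call $\lfloor K/2\rfloor$ arms good and the others bad. A \emph{type} is a triple $(i,k,j)$ with $i<N$, $a_k$ good, and $a_j$ bad. The rounds cycle through the $(N-1)\lfloor K^2/4\rfloor$ types. In a round of type $(i,k,j)$, only $p_i,p_N,a_k,a_j$ are available. Both arms have unit capacity and prefer $p_i$, so her budget set is always $\{k,j\}$. Rewards are independent Bernoulli variables.

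\textbf{Reference Instance.} Each $p_i$ with $i<N$ has mean $1/2$ on good arms and $1/2-\Delta$ on bad arms. Player $p_N$ has mean $1/4$ on good arms and $3/4$ on bad arms. The unique stable matching gives $a_k$ to $p_i$ and $a_j$ to $p_N$.

\textbf{Alternative Instance.} Fix a type $(i,k,j)$. Raise the mean of $(p_i,a_j)$ to $1/2+\Delta$ in the rounds of this type only. Consider a ranking that lists the good arms other than $a_k$, then $a_j$, then $a_k$, and then the other bad arms. It selects the better arm in every round of $p_i$.

\textbf{Regret Analysis.} Suppose that the type occurs $n=\mathrm{\Theta}(T)$ times, and let $Y$ count those rounds in which $m_t(i)=j$. The ranking regret of $p_i$ is at least $(\Delta n/2)\Pr[Y\ge n/2]$ in the reference instance and at least $(\Delta n/2)\Pr'[Y<n/2]$ in the alternative one. The KL divergence between the two Bernoulli laws is at most $4\Delta^2/(1/4-\Delta^2)\le22\Delta^2$. By (T3) of Appendix~\ref{ap:tools},
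\[
2CT^\alpha\ge\frac{\Delta n}{4}\exp(-22\Delta^2\,\E Y),\qquad\text{so}\qquad \E Y\ge\frac{(1-\alpha)\log T-\Oh(1)}{22\Delta^2}.
\]
In the reference instance, $p_N$ loses at least $1/2$ in each round counted by $Y$ and never gains. Summing over the types proves the claim. \qed
\end{proof}

\section{Regret Upper Bounds}
We begin with the existence of balanced lotteries. The request rules are arbitrary, and need not come from any preferences.

\begin{theorem}\label{thm:lottery}
Every market has a balanced lottery for every profile of request rules. If the values $q_{i,j}(m)$ are rationals of at most $b$ bits, one can be computed exactly with $\mathrm{poly}(N,K,b)$ time and evaluations of the rules.
\end{theorem}
\begin{proof}
For $m\in\mathcal M_t$, let $\xi(m)=(q_i(m)-e_{m(i)})_{p_i\in\mathcal P_t}$. Condition~\eqref{eq:balance} says that $\E_\nu\xi(m)=0$.

Take any real array $d=(d_{i,j})$ of the same shape as $\xi(m)$. Let each player rank all available arms by decreasing $d_{i,j}$, with ties broken by index, and let $m_d$ be the output of GS. By stability, $m_d$ is admissible and $m_d(i)$ maximizes $d_{i,j}$ over $j\in B_{i,t}(m_d)$. Since $q_i(m_d)$ is supported on this set,
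\begin{equation}\label{eq:sep}
\ip{d}{\xi(m_d)}=\sum_{i}\Big(\sum_j q_{i,j}(m_d)\,d_{i,j}-d_{i,m_d(i)}\Big)\le0.
\end{equation}
Hence the polyhedron $Q=\{d\mid\ip{d}{\xi(m)}\ge1\text{ for all }m\in\mathcal M_t\}$ is empty. By Farkas' lemma, $0$ is a convex combination of the vectors $\xi(m)$. This proves existence.

For the computation, \eqref{eq:sep} shows that GS finds a violated inequality of $Q$ at any query point $d$. If ever $\xi(m_d)=0$, we return the point mass at $m_d$. Otherwise the ellipsoid method (T4) declares $Q$ empty after polynomially many queries. Let $\mathcal M'$ be the set of matchings returned, and let $Q'$ be defined by their inequalities alone. Every answer given is also a correct answer for $Q'$, so $Q'$ is empty too. Thus $0$ is a convex combination of $\{\xi(m)\mid m\in\mathcal M'\}$, and a linear program of polynomial size finds the coefficients. \qed
\end{proof}

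We can now prove the main result.

\begin{theorem}\label{thm:reduction}
Run Algorithm~\ref{alg:lottery} with arbitrary learners on an arbitrary instance. For every player $p_i$ there is a single-player sleeping environment $\mathcal E_i$ with $T_i$ rounds such that, for every selector $\pi$,
\[
R_i(\pi)=\text{the regret of $\mathcal L_i$ against $\pi$ in $\mathcal E_i$}.
\]
If the instance is stochastic, then $\mathcal E_i$ has stochastic rewards with means $(\mu_{i,j})_j$. If the learners output $b$-bit probabilities, a round takes $\mathrm{poly}(N,K,b)$ time and evaluations of the learners.
\end{theorem}
\begin{proof}
By~\eqref{eq:balance}, the decoy probabilities in Step 3 sum to one. Fix $t\in H_i$ and condition on the past, the current market, the contexts, and $r(t)$. The algorithm plays $m$ and draws the decoy $m'$ for $p_i$ with probability
\begin{equation}\label{eq:joint}
\nu(m)\cdot\frac{\nu(m')\,q_{i,m(i)}(m')}{\phi_{i,m(i)}}
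=\nu(m')\cdot q_{i,m(i)}(m')\cdot\frac{\nu(m)}{\phi_{i,m(i)}}.
\end{equation}

The environment $\mathcal E_i$ samples in the order given by the right-hand side. It privately simulates the instance, the platform, and all other learners. In a round $t\in H_i$, it generates the market, the contexts, and $r(t)$, and computes $\nu$. This is possible because the rule of $\mathcal L_i$ is a function of her past interaction with $\mathcal E_i$. It then draws $m'\sim\nu$ and presents the context $x_{i,t}$ and the awake set $B_{i,t}(m')$, with hidden rewards $(r_{i,j}(t))_j$. The learner draws her own action $j\sim q_i(m')$. Finally, $\mathcal E_i$ draws $m_t$ from $\nu$ conditioned on $m_t(i)=j$, which is well defined by~\eqref{eq:balance}, and performs Step 3 for the other players.

The awake set and the rewards are fixed before the learner acts, so $\mathcal E_i$ is a legitimate adaptive environment. By~\eqref{eq:joint} and induction on $t$, the simulated process has the same law as Algorithm~\ref{alg:lottery}. The learner and the player collect the same rewards. Their realized regrets against $\pi$ therefore differ by the sum over $t\in H_i$ of
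\begin{equation}\label{eq:diff}
r_{i,\pi(x_{i,t},B_{i,t}(m_t))}(t)-r_{i,\pi(x_{i,t},B_{i,t}(m'))}(t).
\end{equation}
Under our conditioning, both $m_t$ and $m'$ have law $\nu$. So~\eqref{eq:diff} has conditional mean zero, and the regrets are equal.

Neither $\nu$ nor the draw of $m'$ uses $r(t)$, which gives the claim on stochastic instances. The running time follows from Theorem~\ref{thm:lottery}. \qed
\end{proof}

The terms~\eqref{eq:diff} are martingale differences in $[-1,1]$. Hence high-probability bounds against a finite class $\Pi$ also transfer, with an additive $\sqrt{2T_i\log(|\Pi|/\delta)}$ and an extra failure probability $\delta$. The assumption on bits is harmless, since rounding a learner's output within total variation $T^{-2}$ changes her regret by $\Oh(1)$.

Let $V_K(n)$ be the minimax ranking regret of a single player over $n$ rounds against adaptive environments.

\begin{corollary}\label{cor:minimax}
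\begin{enumerate}
\item[(a)] For any finite classes $\Pi_1,\dots,\Pi_N$ of selectors, one platform achieves
$\max_{\pi\in\Pi_i}R_i(\pi)\le2\sqrt{(K+1)T_i\log|\Pi_i|}$
for all players on all instances. In particular, $\Rr_i=\Oh(K\sqrt{T_i\log K})$ is achievable.
\item[(b)] Suppose that $T_1,\dots,T_N$ are known. For every $\epsilon>0$, one platform guarantees $\Rr_i\le V_K(T_i)+\epsilon$ for all players simultaneously. No platform guarantees less than $V_K(T_i)$ for any player $p_i$.
\end{enumerate}
\end{corollary}
\begin{proof}
For (a), apply Theorem~\ref{thm:reduction} to EXP4, whose bound is (T5). For the first claim of (b), apply it to $\epsilon$-optimal learners.

For the second claim, take any sleeping environment. Make its awake arms available, let every arm rank $p_i$ first, and give the other players zero rewards. The budget set of $p_i$ is then the awake set, whatever the matching. A platform thus defines a single-player learner with no larger regret: when $p_i$ is unmatched, the learner pulls any awake arm and ignores the result. \qed
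\end{proof}

Since $V_K(n)=\mathrm{\Omega}(K\sqrt n)$ for large $n$~\cite{kns}, the ranking bound in (a) is tight up to $\sqrt{\log K}$. Part (a) also covers contextual markets, with no model of the rewards. EXP4 over all rankings takes exponential time, an obstacle already present for one player~\cite{ks}.

We turn to the pair regret, for which the whole algorithm is efficient. It depends on the joint law of the budget set and the assigned arm, so we use Theorem~\ref{thm:lottery} directly. We need the following log-barrier bound, proved in Appendix~\ref{ap:barrier}.

\begin{lemma}\label{lem:barrier}
Suppose that $|\lambda_{s,j}\hat g_{s,j}|\le1$ for all $s\le n$ and $j\in[K]$ in~\eqref{eq:weights}. With $Z=\sum_{s\le n}z_s$, every $w\in\Lambda$ satisfies
\[\sum_{s\le n}\ip{w-\lambda_s}{\hat g_s}\le2D+3\sqrt{DZ}.\]
\end{lemma}

We use the comparators $w^0=(\gamma,\dots,\gamma)$ and $w^j=w^0+\frac12(1-\frac1M)e_j$, which lie in $\Lambda$. For $g\in[-1,1]^K$ they satisfy
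\begin{equation}\label{eq:comp}
\ip{w^0}{g}\ge-1/M,\qquad\ip{w^j}{g}\ge g_j/2-1/M.
\end{equation}

\begin{theorem}\label{thm:both}
On every instance, Algorithm~\ref{alg:hucb} satisfies
$\Rp_i=\Oh(\sqrt{KT_i\log T_i})$ for all players. On every stochastic instance it also satisfies
\[
\Rr_i=\Oh\Big(\frac{K\log T_i}{\Delta}\Big),\qquad
\underline R_i=\Oh\Big(\frac{K}{\Delta^2}\sum_{k=1}^N\log T_k\Big)=\Oh\Big(\frac{NK\log T}{\Delta^2}\Big).
\]
\end{theorem}
\begin{proof}
Fix a player $p_i$ and one of her epochs. Index its rounds by $s=1,\dots,n$, where $n\le M$.

\textbf{Consequences of Balance.} The rule $q_i(m)$ is a convex combination that gives weight $\kappa$ to $e_{u(B)}$, weight $\lambda_j$ to $e_j$ for $j\in B\setminus\{0\}$, and the rest to $e_{m(i)}$. So~\eqref{eq:balance} yields
\begin{equation}\label{eq:flow}
\kappa(y-\phi)+\sum_j\lambda_jv_j=0,\qquad\phi\ge\kappa y,\qquad\phi_j\ge\lambda_j\Pr\nolimits_\nu[j\in B]\quad(j\in[K]).
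\end{equation}
Also $y_0=\phi_0$. Thus $y$ and all $v_j$ vanish outside the support of $\phi$. Writing $r$ for the player's reward vector, $\hat h$ and $\hat g_j$ are therefore unbiased estimates of $\ip{y-\phi}{r}$ and $g_j:=\ip{v_j}{r}\in[-1,1]$.

We have $0\le\lambda_jv_{j,j}\le\phi_j$, and $-\phi_k\le v_{j,k}\le0$ for $k\ne j$. Hence $|\lambda_j\hat g_j|\le1$. While $\kappa=1/2$, we also have $y\le2\phi$ and so $|\hat h|\le1$. Put
\[F=\sum_j\lambda_j\Pr\nolimits_\nu[j\in B,\ m(i)\ne j]\le\tfrac12.\]
Since $z\le\sum_j|\lambda_j\hat g_j|$, the conditional mean of $z$ is at most $\sum_j\lambda_j\|v_j\|_1=2F$. The first identity in~\eqref{eq:flow} gives $-\ip{\lambda}{\hat g}=\kappa\hat h$. Lemma~\ref{lem:barrier} and Jensen's inequality now give, for all $w\in\Lambda$,
\begin{equation}\label{eq:master}
\E\sum_s\big(\ip{w}{g_s}+\kappa_s\hat h_s\big)\le2D+3\sqrt{2D\,\E\textstyle\sum_sF_s}.
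\end{equation}

\textbf{Arbitrary Rewards.} Let $s^*$ be the last round of the epoch played with $\kappa=1/2$. The test in Step 4 did not fire before round $s^*$, and $\hat h_{s^*}\ge-1$. Therefore
\[
2\sum_s\kappa_s\hat h_s=\sum_{s\le s^*}\hat h_s\ge-1-\sqrt{6nL}-2\sum_s\ip{\phi_s}{\beta_s}.
\]
Here $\ip{\phi_s}{\beta_s}$ is the conditional mean of $\beta_s$ at the assigned arm. Along any run, these assigned values sum to at most $\sum_j(1+4\sqrt{2L\tau_j})\le K+4\sqrt{2Dn}$, where $\tau_j$ are the final counts.

Taking $w=w^j$ in~\eqref{eq:master} and using~\eqref{eq:comp}, we get $\E\sum_sg_{s,j}=\Oh(D+\sqrt{Dn})$. The left side is the contribution of the epoch to the $j$-th term of $\Rp_i$. It is also at most $n$, and hence it is $\Oh(\sqrt{Dn})$.

\textbf{Stochastic Rewards.} Let $\rho_s=\E_{\nu}[\max_{j\in B}\mu_j-\mu_{m(i)}]$ and $R=\E\sum_s\rho_s$. By Lemma~\ref{lem:convert}, $R$ is the contribution of the epoch to $\Rr_i$. Let $h_s=\ip{y_s-\phi_s}{\mu}$ be the mean of $\hat h_s$ given the past and the market.

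Balance lets us bound $F_s$ by the regret itself. Draw $m\sim\nu$ and then $J\sim q_i(m)$. Both $J$ and $m(i)$ lie in $B$, and they have the same law. Hence
\[
\Delta F_s\le\Delta\Pr[J\ne m(i)]\le\E|\mu_J-\mu_{m(i)}|=2\,\E(\mu_J-\mu_{m(i)})^+\le2\rho_s.
\]
With $w=w^0$, inequality~\eqref{eq:master} becomes
\begin{equation}\label{eq:self}
\E\sum_s\kappa_sh_s\le1+2D+6\sqrt{DR/\Delta}.
\end{equation}

Let $G$ be the event that, throughout the epoch, $|\hat\mu_j-\mu_j|\le\sqrt{2L/\tau_j}$ for all sampled arms and $\sum_{s'\le s}2\kappa_{s'}(\hat h_{s'}-h_{s'})\ge-\sqrt{6sL}$ for all $s$. By (T2) and a union bound over arms, counts, and rounds, $\Pr[\neg G]\le2KM^{-3}+M^{-2}$.

On $G$, the difference $\max_{j\in B}\mu_j-\mu_{u(B)}$ is at most $\beta_{u(B)}$. It is also either zero or at least $\Delta$. With $\beta'_j=\beta_j\ind{\beta_j\ge\Delta}$, it follows that
\[
0\le\rho_s\le h_s+\ip{y_s}{\beta'_s}\le h_s+\ip{y_s}{\beta_s}.
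\]
By induction on $s$, the test never fires on $G$. So on $G$ we have $\rho_s\le2\kappa_sh_s+2\ip{\phi_s}{\beta'_s}$ for all $s$. Outside $G$ this holds with an additional $2$ on the right, and $2n\Pr[\neg G]\le K$.

Since $\beta'_j=0$ once $\tau_j>8L/\Delta^2$, the values of $\beta'_s$ at the assigned arms sum to at most $K(1+16L/\Delta)$. Together with~\eqref{eq:self}, this gives
\[
R\le2\,\E\sum_s\kappa_sh_s+2K(1+16L/\Delta)+K\le12\sqrt{DR/\Delta}+41D/\Delta.
\]
Thus $R=\Oh(D/\Delta)$.

\textbf{Summing over Epochs.} The value of $L$ doubles from one epoch to the next, and the last epoch has $M\le T_i^2$. So the values of $D$ sum to $\Oh(K\log T_i)$. This proves the bound on $\Rr_i$ and, by the Cauchy--Schwarz inequality, the bound on $\Rp_i$. All matchings played are admissible, so Lemma~\ref{lem:convert} gives the bound on $\underline R_i$. \qed
\end{proof}

The bound on $\Rp_i$ is optimal up to $\sqrt{\log T_i}$ for $T_i\ge K$. This follows from the $\mathrm{\Omega}(\sqrt{KT_i})$ lower bound of~\cite{exp3} and the embedding in Corollary~\ref{cor:minimax}. The bound on $\underline R_i$ matches the lower bound of~\cite{uy} for $K\ge2N$.

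A round of Algorithm~\ref{alg:hucb} needs one separable concave maximization per player and one call to Theorem~\ref{thm:lottery}. To make that call with $b=\Oh(\log(KT))$, round each $\lambda_j$ in Step 1 down to a multiple $\tilde\lambda_j$ of $\gamma/M$, and multiply $v_j$ by $\tilde\lambda_j/\lambda_j\in[1-1/M,1]$. The proof is unchanged, with $\tilde\lambda$ in the definition of $F$ and in the last inequality of~\eqref{eq:flow}. The bound on the pair regret grows by at most $1$ per epoch.

Finally, the same robustness is compatible with the player-optimal benchmark.

\begin{theorem}\label{thm:optimal}
On every instance, Algorithm~\ref{alg:ags} satisfies $\Rp_i=\Oh(\sqrt{KT\log T})$ for all players. On every stochastic instance with $T/\log T\ge40000\,N^2K/\Delta^4$, it also satisfies
\[\overline R_i=\Oh(NK\log T/\Delta^2).\]
\end{theorem}
\begin{proof}
Fix $p_i$ and consider a round of hers that reaches Step 3. Put $f_i=\omega\sum_{j\in C_i}\lambda_{i,j}$ and $W=\sum_j|\lambda_{i,j}\hat g_{i,j}|$. From the definition of $\hat g_i$, with conditional expectations,
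\begin{equation}\label{eq:audit}
z\le W\le1,\qquad\E W\le2f_i,\qquad g_{i,j}:=\E\hat g_{i,j}=\omega\delta_j,
\end{equation}
where $\delta_j=\ind{j\in C_i}(r_{i,j}(t)-r_{i,\hat m(i)}(t))$. In particular, Lemma~\ref{lem:barrier} applies.

\textbf{Arbitrary Rewards.} We may assume $D\le T$, since otherwise the claim is trivial. Theorem~\ref{thm:both}, applied conditionally on the past, covers the rounds after the switch in Step 1. Before the switch, let $f$ be the conditional probability that the round is an exploration or audit round. Then $\E\sum f\le X:=\sqrt{DT}+1$.

Fix $j$. An exploration round contributes at most $1=f$ to the $j$-th term of $\Rp_i$. A round in Step 3 contributes at most $(1-f)\delta_j+f\le\omega\delta_j+4f$, because $\omega<1$ implies $f=1/2$. Moreover $\ip{\lambda_i}{g_i}\le f_i\le f$. Lemma~\ref{lem:barrier} with $w=w^j$ gives
\[\tfrac12\,\E\sum g_{i,j}\le1+X+2D+3\sqrt{2DX}.\]
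The total is therefore $\Oh(\sqrt{DT})$.

\textbf{Stochastic Rewards.} With probability at least $1-2NKT^{-3}$, all intervals always contain their means. On this event, a pair is explored only while its count is at most $32L/\Delta^2$, so there are at most $33ND/\Delta^2$ exploration rounds. On the same event, $\hat m=\overline m_t$ in every round that reaches Step 3.

It remains to count the audits. Consider a round of $p_i$ in Step 3 with $\hat m=\overline m_t$, a condition determined before the round is played. From now on, conditional expectations also average over $r(t)$. Let $A$ indicate an audit of $p_i$, and put
\[
Y=\ip{w^0-\lambda_i}{\hat g_i},\qquad U=Y-\frac{\Delta}{8}z-\frac{\Delta}{4}A.
\]
By stability, $\mu_{i,j}\le\mu_{i,\hat m(i)}-\Delta$ for all $j\in C_i$. Hence $\E Y\ge\Delta f_i-1/(2T)$. Also $|Y|\le W$ and $\E A=f_i$. By~\eqref{eq:audit},
\[
|U|\le2,\qquad\E U\ge\frac{\Delta f_i}{2}-\frac1{2T},\qquad\E U^2\le2\,\E|U|\le5f_i.
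\]
Take $\theta=\Delta/10$. Using $e^x\le1+x+x^2$ for $x\le1$, we get $\E e^{-\theta U}\le1+1/T$. So the sum of $U$ over all such rounds satisfies $\E e^{-\theta\sum U}\le e$. By Markov's inequality, $\sum U\ge-20L/\Delta$ with probability at least $1-eT^{-2}$.

When the intervals are valid, these are all the rounds in which $p_i$ updates her weights. Lemma~\ref{lem:barrier} then gives $\sum Y\le2D+3\sqrt{DZ}\le2D+18D/\Delta+\Delta Z/8$. Therefore
\[
\frac\Delta4\sum A=\sum Y-\frac{\Delta}{8}Z-\sum U\le\frac{40D}{\Delta}.
\]

Thus, except with probability $2NKT^{-3}+eNT^{-2}$, there are at most $193ND/\Delta^2$ exploration and audit rounds in total. By the assumption on $T$, this number is below $\sqrt{DT}$. The switch then never occurs, and every other round plays $\overline m_t$. The exceptional event contributes $\Oh(NK/T)$ to the regret. \qed
\end{proof}

\section{Conclusion}
We have shown that a centralized matching market can be learned under adversarial rewards with no loss from competition. Measured against her budget sets, each player can keep the guarantee of any sleeping bandit algorithm against any class of selectors. Moreover, near-optimal protection against blocking pairs is compatible with the optimal stochastic stable regret, whereas protection against all rankings costs a further factor of at least order $K$.

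Several questions remain. Our lotteries are computed by a central platform, and we do not know whether decentralized players can attain $\sqrt T$ regret. The factor $\sqrt{\log T_i}$ in Theorem~\ref{thm:both} may be removable, and Theorem~\ref{thm:optimal} requires a known, large horizon. A combinatorial algorithm for exact balanced lotteries would also be of interest.

\appendix
\section*{Supplementary Materials}

\section{Standard Tools}\label{ap:tools}
\begin{description}
\item[(T1) Gale--Shapley~\cite{gs}.] For strict complete rankings and arbitrary capacities, player-proposing GS returns the player-optimal stable matching in polynomial time.

\item[(T2) Azuma--Hoeffding.] Let $X_1,\dots,X_n$ be an adapted sequence with values in a fixed interval of length $c$. Then $\sum_s(X_s-\E[X_s\mid\text{past}])$ exceeds $x>0$ with probability at most $\exp(-2x^2/(nc^2))$. The same bound holds for the lower tail.

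\item[(T3) Change of measure.] For probability measures $P,P'$ and an event $A$, we have $P(A)+P'(\neg A)\ge\frac12\exp(-D_{\mathrm{KL}}(P\|P'))$~\cite[Theorem 14.2]{ls}. Let $P,P'$ be the laws of the history of one platform in two instances with the same fixed markets and independent rewards. By the chain rule, $D_{\mathrm{KL}}(P\|P')$ is the $P$-expectation of the sum of the divergences of the observed rewards (cf.~\cite[Lemma 15.1]{ls}).

\item[(T4) Ellipsoid method.] Suppose that a polyhedron in $\mathbb R^n$ is defined by inequalities of encoding length at most $\ell$ each, and is given by a strong separation oracle. A deterministic algorithm decides whether it is empty with $\mathrm{poly}(n,\ell)$ time and oracle calls~\cite[Theorem 6.4.1]{gls}.

\item[(T5) EXP4.] With $K'$ actions, rewards in $[0,1]$, and a finite set $\Pi$ of experts, EXP4 without mixing and with a decreasing learning rate has expected regret at most $2\sqrt{nK'\log|\Pi|}$ against each expert after $n$ rounds~\cite[Theorem 4.2]{bc}. The advice and the rewards may be chosen adaptively. The algorithm plays only actions recommended by some expert, so with selectors as experts it plays only awake actions.
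\end{description}

\section{Log-Barrier Bound}\label{ap:barrier}
For completeness we prove Lemma~\ref{lem:barrier}, by the usual analysis of follow-the-regularized-leader.

\begin{proof}
Let $\psi(\lambda)=-\sum_j\log(2K\lambda_j)$. On $\Lambda$ we have $0\le\psi\le D$, by the AM--GM inequality and by $\lambda_j\ge\gamma$. The weight $\lambda_s$ maximizes
\[\Phi_s(\lambda)=\sum_{s'<s}\ip{\lambda}{\hat g_{s'}}-\psi(\lambda)/\eta_s\]
over $\Lambda$, and $\Phi_1(\lambda_1)=0$.

Put $\zeta_j=\lambda_{s+1,j}/\lambda_{s,j}$ and $x_j=\eta_s\lambda_{s,j}\hat g_{s,j}$. Since $\eta_s\le1/2$, we have $|x_j|\le1/2$. First-order optimality of $\lambda_s$ gives
\[\Phi_s(\lambda_{s+1})\le\Phi_s(\lambda_s)-\frac1{\eta_s}\sum_j(\zeta_j-1-\log\zeta_j).\]
As $\psi\ge0$ and $\eta_{s+1}\le\eta_s$, we also have $\Phi_{s+1}(\lambda)\le\Phi_s(\lambda)+\ip{\lambda}{\hat g_s}$. Therefore
\begin{align*}
\Phi_{s+1}(\lambda_{s+1})-\Phi_s(\lambda_s)-\ip{\lambda_s}{\hat g_s}
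&\le\frac1{\eta_s}\sum_j\big((x_j-1)(\zeta_j-1)+\log\zeta_j\big)\\
&\le\frac1{\eta_s}\sum_j\big(-x_j-\log(1-x_j)\big)\le\frac1{\eta_s}\sum_jx_j^2=\eta_sz_s.
\end{align*}
The second inequality maximizes over $\zeta_j>0$. Summing over $s$ and using $\Phi_{n+1}(w)\le\Phi_{n+1}(\lambda_{n+1})$, we obtain
\[
\sum_s\ip{w-\lambda_s}{\hat g_s}\le\frac{D}{\eta_{n+1}}+\sum_s\eta_sz_s.
\]
The first term is at most $2D+\sqrt{DZ}$. Since $z_s\le K\le4D$, the second is at most $\sqrt D\sum_sz_s/\sqrt{z_1+\dots+z_s}\le2\sqrt{DZ}$. \qed
\end{proof}

\section{General Markets}\label{ap:general}
The reduction uses only one property of stable matchings. A \emph{general market} has $N$ agents, each with $K$ options, and a finite nonempty set of outcomes. An outcome $m$ gives agent $i$ a menu $B_i(m)\subseteq[K]$ and an option $m(i)\in B_i(m)$. Rewards and regrets are defined as before, with menus in place of budget sets. We say that the market \emph{clears} if, for every profile of strict rankings of the options, some outcome gives each agent the top option of her menu.

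\begin{theorem}
If the market of every round clears, then Theorems~\ref{thm:lottery} and~\ref{thm:reduction} hold, with GS replaced by an oracle that finds a clearing outcome. If a market does not clear, then repeating it with suitable constant rewards forces $\sum_i\Rr_i\ge T/K$ for every platform.
\end{theorem}
\begin{proof}
For the first claim, let $m_d$ be a clearing outcome for the rankings induced by $d$. Then~\eqref{eq:sep} holds, and the two proofs use nothing else about the market.

For the second claim, take a profile with no clearing outcome. Give the options of each agent the rewards $1,1-1/K,\dots,1/K$ in the order of her ranking. In every outcome, some agent loses at least $1/K$ against her ranking, and no agent gains. \qed
\end{proof}

Thus a market can be learned with sublinear ranking regret exactly when it clears, and then the single-player rate is attainable. We give two examples.

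\textbf{Two-Sided Learning.} In a one-to-one market, let both players and arms be agents with unknown rewards. An outcome is a maximal matching together with an assignment of every other player--arm pair to one of its matched ends. The menu of a matched agent consists of her partner and the other ends of the pairs assigned to her. An unmatched agent has only the option of staying unmatched. This market clears: take a stable matching, and assign each other pair to an end that prefers its own partner. With stochastic rewards, every blocking pair causes regret for the end to which it is assigned, so the proof of Lemma~\ref{lem:convert} again bounds the number of unstable rounds.

\textbf{Matching with Contracts.} Let the options of a player be her contracts, such as arms paired with salaries from a finite grid, together with the option of staying unmatched. Suppose that the arms have known choice functions that are substitutable and satisfy irrelevance of rejected contracts. An outcome is an allocation in which each player holds at most one contract and no arm rejects a contract it holds. A player's menu consists of staying unmatched and of those contracts of hers that the arm would choose if they were added to its current ones. A stable allocation exists for all rankings of the players~\cite{hm,as}, so this market clears as well.

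\end{document}
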